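\documentclass[12pt,a4paper]{article}
\usepackage[centertags]{amsmath}
\usepackage{amsfonts,amsthm,amssymb}
\usepackage[square,numbers]{natbib}

\theoremstyle{definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{axiom}{Axiom}
\newtheorem*{property}{Property}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ax}[1]{\textbf{(#1)}}

\begin{document}

\title{Exact Axiomatizations of Equilibrium\\ on Fixed Action Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We fix two or more players, each with a finite set of two or more actions, and let only the payoffs vary. A solution is \emph{regular} if it is nonempty valued and its graph is closed, convex in behaviors, and convex in payoffs. For regular solutions that respect strategic equivalence we prove the following.
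\begin{itemize}
\item Individual rationality characterizes Nash equilibrium among mixed-strategy solutions. Imposed after each recommendation, it characterizes correlated equilibrium.
\end{itemize}
Suppose further that the solution is correlated and ignores each player's unit of utility.
\begin{itemize}
\item If every player has fewer actions than her opponents have profiles, the individually rational solutions are exactly the $\Phi$-equilibria whose deviation sets include the constant deviations.
\item If every player faces at least three opponent profiles, a purely ordinal form of individual rationality after each recommendation characterizes the weighted correlated equilibria whose log-weights form a potential game. The only one that ignores the names of actions is correlated equilibrium. The number three cannot be lowered.
\end{itemize}
\end{abstract}

\section{Introduction}

A solution assigns to each game a set of behaviors, and an axiomatization explains which principles force a particular assignment. Babichenko \citep{bab} asked what can be forced by comparing only games that have the same players and the same actions. He proved that invariance under strategic equivalence and individual rationality confine a solution to equilibrium behaviors. For pure strategies, one more axiom gave him an exact characterization. For mixed and correlated strategies his result is an inclusion, which leaves open which equilibria a solution has to contain.

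We obtain exact results for mixed and correlated strategies in the same setting. The axioms fall into three groups.

\begin{itemize}
\item Invariance. A payoff term that a player cannot influence is irrelevant (SE), and so is her unit of utility (SI).

\item Regularity. Solutions exist and are preserved under limits. A mixture of solutions of one game is a solution, and a common solution of two games solves their mixtures.

\item Individual rationality. A player's expected payoff is at least her pure maxmin value, either ex ante (PIR) or after each recommendation (PIRAR). The ordinal version (OIR) only forbids a recommendation that never pays more than this value and sometimes pays less.
\end{itemize}

Write $A_i$ for the action set of player $i$ and $A_{-i}$ for the set of profiles of her opponents. Our results for regular solutions that satisfy (SE) are these.

\begin{enumerate}
\item Nash equilibrium is the only mixed solution with (PIR), and correlated equilibrium is the only correlated solution with (PIRAR) (Corollary \ref{cor:exact}). Two of the inclusions of \citep{bab} thus become equalities.

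\item The third inclusion, in the coarse-correlated equilibria, can remain strict. When $|A_{-i}|>|A_i|$ for all $i$ we list all the possibilities. The correlated solutions with (SI) and (PIR) are exactly the $\Phi$-equilibria of Greenwald and Jafari \citep{gj} in which all constant deviations are available (Proposition \ref{pro:phi}). The conclusion is false if $|A_{-i}|<|A_i|$ for some $i$ (Proposition \ref{pro:sharp}).

\item Expected utility need not be built into the rationality axiom. When $|A_{-i}|\geq 3$ for all $i$, the correlated solutions with (SI) and (OIR) are exactly the weighted correlated equilibria whose log-weights form a potential game (Proposition \ref{pro:ord}). If the names of actions do not matter, only correlated equilibrium remains (Corollary \ref{cor:ord}). Both statements fail if $|A_{-i}|=2$ for some $i$.
\end{enumerate}

The closest work is by Brandl and Brandt \citep{bb}, who characterize mixed Nash equilibrium, and by Brandl \citep{br}, who characterizes correlated and coarse-correlated equilibrium. Our four regularity conditions are those of \citep{br}. Both papers use a dominance axiom together with \emph{consequentialism}, which ties a game to all games obtained from it by duplicating actions. The solution must therefore be defined on arbitrarily large action sets, and the theorems can fail without them. For example, on games with at most two actions per player, best replying to uniformly mixing opponents (see \citep[Remark 1]{br}) satisfies all of their axioms, since duplicating a player's only action does not affect the uniform average. In contrast, all three of our results apply to three players with two actions each.

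Our axioms are not a sublist of theirs. We assume payoff invariance and individual rationality, which they obtain as consequences, and \citep{bb} needs neither closedness nor convex values. In return, we never change the action sets, and Propositions \ref{pro:phi} and \ref{pro:ord} determine whole families of solutions, of which the two concepts in \citep{br} are particular members. We know of no earlier axiomatization of either family. Two ideas in our proofs come from these papers: building a game out of simple games whose solutions are forced \citep{bb,br}, and adding a game in which a given behavior is an equilibrium so as to create a dominated action \citep{br}.

Voorneveld \citep{v} characterizes pure Nash equilibrium by axioms close to those of \citep{bab}. Other approaches vary the set of players \citep{pt,nprv}, vary the sets of strategies \citep{c}, or combine games into larger ones \citep{sstw}. For a single decision maker, Gilboa and Schmeidler \citep{gs} derive a belief from convexity in payoffs.

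\section{Preliminaries}

Throughout, $n\geq2$ and $A=A_1\times\dots\times A_n$ are fixed, with $2\leq|A_i|<\infty$. A \emph{game} is a profile $u$ of functions $u_i:A\to\R$. A \emph{correlated solution} assigns to each game a set $S(u)\subseteq\Delta(A)$, and its \emph{behaviors} are all distributions on $A$. For a \emph{mixed solution} the behaviors are the product distributions. We say that $x$ \emph{solves} $u$ if $x\in S(u)$. It is convenient to use the same words for all nonnegative multiples of $x$, so that we need not normalize. A pure profile is identified with the unit mass on it.

When a player $i$ is understood, we regard $x$ and $u_i$ as matrices with rows indexed by $A_i$ and columns indexed by $A_{-i}$, and we denote their rows by $x_a$ and $u_a$. Action $a$ is \emph{used} if $x_a\neq0$. The matrix $a\otimes y$ has row $a$ equal to $y$ and all other rows zero. We write $\one_c$ for the unit vector of column $c$ and $\one$ for the all-ones vector. A vector or matrix is \emph{positive} if all its entries are. Two columns are \emph{adjacent} if they differ in the action of exactly one player. Adjacency makes $A_{-i}$ a connected graph.

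The game $u^i$ gives $u_i$ to player $i$ and zero to everyone else. For $b\in A_i$ and $g\in\R^{A_{-i}}$, the game $E(b,g)$ gives $b\otimes g$ to player $i$ and zero to everyone else.

The \emph{regrets} of player $i$ are the numbers
\[
r_{ab}(x,u)=x_a\cdot(u_b-u_a),\qquad a,b\in A_i,\ a\neq b.
\]
We call $x$ \emph{obedient} for $i$ if they are all nonpositive. The set $CE(u)$ of correlated equilibria \citep{au} consists of the distributions that are obedient for every player. Its product members form the set $NE(u)$ of Nash equilibria. The set $CCE(u)$ of coarse-correlated equilibria is defined by $\sum_{a\neq b}r_{ab}(x,u)\leq0$ for every player and each of her actions $b$.

\begin{axiom}
\textbf{Strategic Equivalence (SE)}: Adding a function of $a_{-i}$ to $u_i$ does not change $S(u)$.
\end{axiom}

\begin{axiom}
\textbf{Scale Invariance (SI)}: Multiplying one player's payoffs by a positive number does not change $S(u)$.
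\end{axiom}

The first axiom is from \citep{bab}. Neither operation affects how any player ranks her strategies against a given behavior of the others.

\begin{axiom}
\textbf{Regularity}: The following four conditions hold.
\begin{itemize}
\item \emph{Existence}: $S(u)$ contains a distribution for every $u$.
\item \emph{Closedness}: the graph of $S$ is closed.
\item \emph{Convexity}: a behavior that is a mixture of two solutions of $u$ solves $u$.
\item \emph{Consistency}: $S(u)\cap S(v)\subseteq S(\lambda u+(1-\lambda)v)$ for $\lambda\in[0,1]$.
\end{itemize}
\end{axiom}

Convexity allows a hidden coin to choose between two solutions, and consistency allows it to choose between two games. For mixed solutions we apply convexity only to profiles that differ in one player's strategy.

Suppose that $S$ is regular and satisfies \ax{SI}. Then the games solved by a given $x$ are closed under nonnegative linear combinations. Moreover,
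\begin{equation}\label{eq:sep}
S(u)=\bigcap_i S(u^i),
\end{equation}
because each $u^i$ is a limit of rescalings of $u$, and $u=\sum_iu^i$.

\section{Individual Rationality in Expectation}

\subsection{Nash and Correlated Equilibria}

Let $pir_i(u)=\max_{a_i}\min_{a_{-i}}u_i(a_i,a_{-i})$. The next two axioms are from \citep{bab}.\footnote{The displayed axioms in \citep{bab} have strict inequalities. The discussion and the proofs there use the weak ones, as we do.}

\begin{axiom}
\textbf{Pure Individual Rationality (PIR)}: Under every $x\in S(u)$, the expected payoff of each player $i$ is at least $pir_i(u)$.
\end{axiom}

\begin{axiom}
\textbf{Pure Individual Rationality for All Recommendations (PIRAR)}: The same holds conditionally on each used action of player $i$.
\end{axiom}

Subtracting row $b$ from every row of $u_i$ makes $pir_i$ nonnegative. It follows, as shown in \citep{bab}, that \ax{SE} and \ax{PIR} imply $S\subseteq CCE$, and that \ax{SE} and \ax{PIRAR} imply $S\subseteq CE$. Regularity supplies inclusions in the other direction.

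\begin{proposition}\label{pro:lower}
Let $S$ be regular and satisfy \ax{SE} and \ax{PIR}. If $S$ is mixed then $S\supseteq NE$. If $S$ is correlated then $S\supseteq CE$.
\end{proposition}

A product distribution in $CCE(u)$ is a Nash equilibrium, and \ax{PIRAR} implies \ax{PIR}. Since $NE$ and $CE$ satisfy the respective axioms, we obtain the following.

\begin{corollary}\label{cor:exact}
$NE$ is the only regular mixed solution that satisfies \ax{SE} and \ax{PIR}. $CE$ is the only regular correlated solution that satisfies \ax{SE} and \ax{PIRAR}.
\end{corollary}

The proof rests on a lemma that is needed again in Section \ref{sec:ord}.

\begin{lemma}\label{lem:gen}
Let $S$ be a regular solution, mixed or correlated, that satisfies \ax{SE}. Fix a player $i$ and assume:
\begin{itemize}
\item[(P)] Every pure Nash equilibrium of every game solves that game.
\item[(I)] If $a\neq b$, the support of $y$ is a pair of adjacent columns, $g$ vanishes outside this pair, and $g\cdot y=0$, then $a\otimes y$ solves $E(b,g)$.
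\end{itemize}
Then every behavior that is obedient for $i$ in $u$ solves $u^i$.
\end{lemma}

\begin{proof}
Replace $S(u)$ by $\bigcap_{t>0}S(tu)$. This preserves closedness, convexity, consistency, \ax{SE}, (P) and (I), which are all that we use. The games solved by a given behavior are now closed under nonnegative linear combinations.

Fix $a\neq b$ and a positive distribution $y$ on $A_{-i}$, taken to be a product in the mixed case. Let $c,d$ be adjacent and let $g=\pm(y_d\one_c-y_c\one_d)$. We claim that $a\otimes y$ solves $E(b,g)$. In the correlated case, its part on the columns $c,d$ is a solution by (I), and the rest is supported on pure equilibria. In the mixed case, let $j$ be the player at whom $c$ and $d$ differ. Her strategy is a mixture of its conditional on $\{c_j,d_j\}$ and of her remaining pure actions. Each of these, together with $a$ and any pure profile of the other players, is a solution, either by (I) or by (P) and convexity. Mixing one player at a time proves the claim.

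These vectors $g$ span $y^\perp$, because the adjacency graph is connected. Also, $a\otimes y$ solves $E(b,-\one)$ by (P) and convexity. Hence $a\otimes y$ solves $E(b,g)$ whenever $g\cdot y\leq0$.

The game $u^i$ is strategically equivalent to $\sum_{b\neq a}E(b,u_b-u_a)$. So $a\otimes y$ solves $u^i$ whenever $a$ is a best reply to $y$. Closedness extends this to $y$ that are not positive: approximate $y$ by positive distributions (products, in the mixed case), and give $a$ a vanishing bonus that keeps it a best reply. Finally, an obedient $x$ equals $\sum_a a\otimes x_a$, and convexity applies.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pro:lower}]
We verify (P) and (I), using $S\subseteq CCE$. This suffices, since $u$ is the average of the games $(nu)^i$.

Let $s$ be a pure equilibrium of $u$. In the game $(nu)^i$, give every player $j$ a bonus $\varepsilon>0$ for playing $s_j$. In a coarse-correlated equilibrium of the new game each $j\neq i$ plays $s_j$, and then $i$ plays $s_i$. By existence, $s$ solves this game. By closedness it solves $(nu)^i$, and by consistency it solves $u$. This is (P).

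Now take $a,b,y,g$ as in (I), where $y$ is a distribution with support $\{c,d\}$ and $c,d$ differ at player $j$. The case $g=0$ follows from (P), so assume that $g_c$ and $g_d$ have opposite signs. For each player $l$, let $\pi_l(s)$ be $1$ if the action $s_l$ does not occur in $\{a,b\}\times\{c,d\}$, and $0$ otherwise. For $\varepsilon\in(0,1)$ put $G(s)=(1_{\{s_i=b\}}-\varepsilon)\,g(s_{-i})$ and
\[
v_i=G-\varepsilon\pi_i,\qquad v_j=-\varepsilon G-\varepsilon\pi_j,\qquad v_l=-\varepsilon\pi_l\quad(l\neq i,j).
\]
Let $x$ be a distribution in $S(v)\subseteq CCE(v)$. Every $l\neq i,j$ plays $c_l$. Player $i$ gets $0$ by deviating to $(1-\varepsilon)a+\varepsilon b$, and player $j$ gets $0$ by deviating to her marginal of $y$. Therefore
\[
\varepsilon\,\mathbb{E}_x\pi_i\leq\mathbb{E}_xG\leq-\mathbb{E}_x\pi_j,
\]
and all three expectations vanish. The deviations of $i$ to $a$ and to $b$ now give $\mathbb{E}_x\,g(s_{-i})=0$, so the marginal of $x$ on $A_{-i}$ is $y$. The deviations of $j$ to $c_j$ and to $d_j$ show that $b$ has probability $\varepsilon$. As $\varepsilon\to0$ we get $x\to a\otimes y$ and $v\to E(b,g)$. Closedness gives (I).
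\end{proof}

\subsection{Between Correlated and Coarse-Correlated Equilibria}

A regular correlated solution with \ax{SE} and \ax{PIR} lies between $CE$ and $CCE$. One way to produce such a solution is to limit the deviations that a player may use. Let $\Phi_i$ be a set of stochastic matrices on $A_i$, where $\varphi_{ab}$ is the probability of playing $b$ when told $a$. A distribution $x$ is a \emph{$\Phi$-equilibrium} \citep{gj} if
\[
\sum_{a\neq b}\varphi_{ab}\,r_{ab}(x,u)\leq0\qquad\text{for every player $i$ and every }\varphi\in\Phi_i.
\]
The \emph{constant} deviations are those that play one fixed action after all recommendations. Although the axioms do not mention sets of deviations, they can force this form.

\begin{proposition}\label{pro:phi}
Assume that $|A_{-i}|>|A_i|$ for all $i$. A correlated solution is regular and satisfies \ax{SE}, \ax{SI} and \ax{PIR} if and only if it is the $\Phi$-equilibrium solution for some sets $\Phi_i$ that contain the constant deviations and do not depend on the game.
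\end{proposition}

The size assumption requires $n\geq3$. It holds, for instance, whenever $n\geq3$ and all players have equally many actions. To single out $CCE$ we use the part of strong consequentialism \citep{br} that concerns a single game.

\begin{axiom}
\textbf{Interchangeable Duplicates (ID)}: If two actions $a,a'$ of a player always give the same payoffs to every player, then moving probability from a profile $(a,c)$ to $(a',c)$ turns a solution into a solution.
\end{axiom}

\begin{corollary}\label{cor:cce}
Assume that $|A_{-i}|>|A_i|$ for all $i$. Then $CCE$ is the only regular correlated solution that satisfies \ax{SE}, \ax{SI}, \ax{PIR} and \ax{ID}.
\end{corollary}

\begin{proof}[Proof of Proposition \ref{pro:phi}]
The $\Phi$-equilibria in question lie between $CE$ and $CCE$ and are defined by homogeneous linear inequalities in each player's regrets. Regrets are bilinear in $(x,u)$, so all the axioms hold.

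For the converse, fix $i$ and put $m=|A_i|$ and $k=|A_{-i}|$. By \eqref{eq:sep} it suffices to treat games $u=u^i$, which we identify with $m\times k$ matrices. By Proposition \ref{pro:lower}, $x$ solves $u$ whenever $r(x,u)\leq0$. If $r(x,u')=r(x,u)$, then $x$ solves $\pm(u'-u)$, and so
\begin{equation}\label{eq:same}
x\in S(u)\iff x\in S(u').
\end{equation}
Define the convex cone $R(x)=\{r(x,u):x\in S(u)\}$. It does not change when $x$ is multiplied by a positive number. If $x$ has rank $m$, the linear map $r(x,\cdot)$ is onto $\R^{m(m-1)}$. In that case $R(x)$ contains the nonpositive orthant, and it is closed by \eqref{eq:same} and closedness.

\emph{Step 1: adding mass without changing regrets.} Let $z\geq0$ lie outside the row space of $x$. Choose $f$ orthogonal to the rows of $x$ with $f\cdot z=1$. Given $u$, define $u'_b=u_b-(u_b\cdot z)f$ for every $b$. Then $x_e\cdot u'_b=x_e\cdot u_b$ and $z\cdot u'_b=0$ for all $e,b$. Hence $a\otimes z$ solves $u'$ for every $a$, and
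\begin{equation}\label{eq:move}
r(x+t\,a\otimes z,\ u')=r(x,u)\qquad\text{for all }t\geq0.
\end{equation}
By \eqref{eq:same} and convexity, $R(x)\subseteq R(x+a\otimes z)$.

\emph{Step 2: $R(x)\subseteq R(x')$ whenever $x'$ is positive and has rank $m$.} Number the actions $1,\dots,m$. Choose $x''$ with $x''-x$ positive such that, for each $a$,
\begin{itemize}
\item $x''_a$ is outside the span of $x''_1,\dots,x''_{a-1},x_a,\dots,x_m$;
\item the $m+1$ vectors $x'_1,\dots,x'_a,x''_a,\dots,x''_m$ are linearly independent.
\end{itemize}
Since $k>m$, both conditions hold for almost every $x''$. Choose $t$ with $tx'-x''$ positive. Pass from $x$ to $x''$, and then from $x''$ to $tx'$, by replacing the rows one at a time in increasing order. Each replacement adds to one row a positive vector outside the current row space. Step 1 gives $R(x)\subseteq R(tx')=R(x')$.

All positive matrices of rank $m$ therefore share one closed convex cone $R$, and $x\in S(u)$ implies $r(x,u)\in R$ for every $x$.

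\emph{Step 3: $r(x,u)\in R$ implies $x\in S(u)$.} For positive $x$ of rank $m$ this is \eqref{eq:same}. Any other $x$ of rank $m$ is a limit of such matrices $x^{(l)}$. Since $r(x,\cdot)$ is onto, there are $u^{(l)}\to u$ with $r(x^{(l)},u^{(l)})=r(x,u)$, and closedness applies. We continue by downward induction on the rank. If $x$ has rank below $m$, choose a row $a$ in the span of the other rows and a unit vector $z$ outside the row space. For $t>0$ the matrix $x+t\,a\otimes z$ has larger rank, so it solves $u'$ by \eqref{eq:move} and the induction hypothesis. Then $x$ solves $u'$ by closedness, and it solves $u$ by \eqref{eq:same}.

Finally, $R$ is the intersection of the half-spaces $\{r:\varphi\cdot r\leq0\}$ that contain it. Every such $\varphi$ is nonnegative, because $R$ contains the nonpositive orthant. After rescaling, $\varphi$ is the off-diagonal part of a stochastic matrix. Let $\Phi_i$ consist of all stochastic matrices that arise in this way. It contains the constant deviations because $S\subseteq CCE$.
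\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:cce}]
A move as in \ax{ID} changes neither expected payoffs nor the payoffs of constant deviations, so $CCE$ satisfies the axioms. Conversely, let $S$ satisfy them, and take $\Phi$ from Proposition \ref{pro:phi}. Let $a,a',b$ be distinct actions of $i$ and let $c\neq d$ be columns. In the game $E(b,\one_c-\one_d)$ the behavior $(a,c)+(a,d)$ is obedient. By \ax{ID}, $(a,c)+(a',d)$ is also a solution. Its only nonzero regrets are $r_{ab}=1$ and $r_{a'b}=-1$, so $\varphi_{ab}\leq\varphi_{a'b}$ for every $\varphi\in\Phi_i$. By symmetry, $\varphi_{ab}$ is the same for all $a\neq b$; this is trivially true if $|A_i|=2$. The constraint of $\varphi$ is thus a nonnegative combination of the constraints of constant deviations, and $S=CCE$.
\end{proof}

The size assumption cannot be dropped.

\begin{proposition}\label{pro:sharp}
If $|A_{-i}|<|A_i|$ for some $i$, then there is a regular correlated solution that satisfies \ax{SE}, \ax{SI} and \ax{PIR} and is not a $\Phi$-equilibrium solution.
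\end{proposition}

\begin{proof}
Here $m>k\geq2$. We regard payoff matrices of $i$ modulo matrices with equal rows. Call $(x,u)$ \emph{nondegenerate} if $x$ has rank $k$ and the differences of the rows of $u$ span $\R^k$. Such pairs form an open dense set. At each of them, both linear maps $r(x,\cdot)$ and $r(\cdot,u)$ are injective.

Take distinct $a,a',b$, distinct $c,d$, and the game $E(b,\one_c-\one_d)$. Add $(a,c)+(a',d)+\eta(b,c)+\eta(a,d)$ to the all-ones matrix. Under the resulting behavior each constant deviation loses $\eta$, while $r_{a'b}=-1$. Taking $\eta>0$ small and perturbing slightly, we get a nondegenerate pair $(x^*,u^*)$, with $x^*$ positive, in which every constant deviation loses and whose regrets $r^*$ satisfy
\[
\kappa:=\frac{\|r^*\|_2}{-\sum_{e\neq e'} r^*_{ee'}}\geq2.
\]
Obtain $(x^\circ,u^\circ)$ by doubling the first column of $x^*$ and halving the first column of $u^*$. Its regrets are also $r^*$, and $x^\circ$ is not proportional to $x^*$.

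Choose a smooth function $\psi(x,u)\in[0,1]$ of two nonzero arguments, invariant under positive scaling of each, with $\psi(x^*,u^*)=1$ and $\psi(x^\circ,u^\circ)=0$, and with support in the nondegenerate pairs. For $\varepsilon\in(0,1)$ put
\[
F(x,u)=(1+\varepsilon\psi(x,u))\,\|r(x,u)\|_2+\kappa\sum_{e\neq e'}r_{ee'}(x,u),
\]
with $F=0$ if either argument is zero. The function $F$ is continuous, and positively homogeneous of degree one in each argument.

For small $\varepsilon$ it is also convex in each argument. Indeed, each partial Hessian annihilates the radial direction. Consider the compact part of the support of $\psi$ where both arguments have norm one. There, by injectivity, the partial Hessians of $\|r\|_2$ are uniformly positive definite on the orthogonal complement of that direction, and those of $\psi\|r\|_2$ are bounded. Outside the support, $F$ is locally a seminorm plus a linear function of each argument. So $F$ is locally convex in each argument away from the origin, and hence convex by continuity.

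Let $S(u)=\{x\in CCE(u):F(x,u_i)\leq0\}$. Since $\kappa\geq2$, we have $S\supseteq CE$, and all the axioms follow. But $x^\circ$ solves $u^\circ$ and $x^*$ does not solve $u^*$, although the two pairs have the same regrets.
\end{proof}

We leave open the remaining case, in which $|A_{-i}|=|A_i|$ for some player.

\section{Ordinal Individual Rationality}\label{sec:ord}

Both \ax{PIR} and \ax{PIRAR} presume that a player averages her payoffs with the probabilities given by $x$. We now drop this presumption. All solutions in this section are correlated.

\begin{axiom}
\textbf{Ordinal Individual Rationality (OIR)}: Let $x\in S(u)$ and $a\in A_i$. If $u_i(a,c)\leq pir_i(u)$ for all $c$ with $x(a,c)>0$, then equality holds for all such $c$.
\end{axiom}

This axiom follows from \ax{PIRAR}. It refers only to the support of $x$ and to the order of the payoffs. One outcome above $pir_i(u)$, however unlikely, is enough for a recommendation to pass.

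Let $w=(w_1,\dots,w_n)$ be positive functions on $A$, and write $w_ix$ for the entrywise product. The \emph{weighted correlated equilibria} of $u$ are
\[
CE_w(u)=\{x\in\Delta(A): w_ix\text{ is obedient for $i$ in $u$, for every }i\}.
\]
Thus player $i$ acts as if her prior were proportional to $w_ix$. We call $w$ \emph{compatible} if $(\log w_i)_i$ is an exact potential game, that is, if
\[
w_i(s)=W(s)\,v_i(s_{-i})
\]
for some positive functions $W$ and $v_1,\dots,v_n$.

\begin{proposition}\label{pro:ord}
Assume that $|A_{-i}|\geq3$ for all $i$. A correlated solution is regular and satisfies \ax{SE}, \ax{SI} and \ax{OIR} if and only if it equals $CE_w$ for some compatible $w$.
\end{proposition}

\begin{axiom}
\textbf{Neutrality (N)}: Permuting the names of a player's actions permutes the solutions in the same way.
\end{axiom}

\begin{corollary}\label{cor:ord}
Assume that $|A_{-i}|\geq3$ for all $i$. Then $CE$ is the only regular correlated solution that satisfies \ax{SE}, \ax{SI}, \ax{OIR} and \ax{N}.
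\end{corollary}

\begin{proof}[Proof of Corollary \ref{cor:ord}]
$CE$ satisfies the axioms. Suppose that $CE_w$ is neutral. For $b\neq a$, the behavior $a\otimes\one$ solves $E(b,g)$ exactly when $w_i(a,\cdot)\cdot g\leq0$. This half-space is invariant under relabelings of the opponents' actions, which act transitively on $A_{-i}$. So $w_i(a,\cdot)$ is constant, and $CE_w=CE$.
\end{proof}

The size assumption fails only if $n=2$ and one player, say player 2, has two actions. In that case both conclusions are false. Require $x$ to be obedient for player 2, and require its entrywise square to be obedient for player 1. On $\R^2_+$, an inequality $g_1y_1^2+g_2y_2^2\leq0$ is equivalent to a linear one, so convexity holds. If $(p,q)$ is a Nash equilibrium, then the product of $p$ and the entrywise square root of $q$ is a solution, so existence holds. The other axioms, including \ax{N}, are immediate. This solution differs from $CE$, and by the last proof it differs from every $CE_w$.

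In Lemmas \ref{lem:block}--\ref{lem:max}, $S$ is regular and satisfies \ax{SE}, \ax{SI} and \ax{OIR}. Subtracting row $b$ from every row of $u_i$ and applying \ax{OIR} gives the following.

\begin{property}
\textbf{Conditional Dominance (CD)}: If $x\in S(u)$ and $u_b\geq u_a$ on the support of $x_a$, then $u_b=u_a$ on this support.
\end{property}

In particular, strictly dominated actions are not used. Condition (P) holds as well. Indeed, \ax{CD} shows that the game with bonuses in the proof of Proposition \ref{pro:lower} has no solution other than $s$, and the rest of that argument is unchanged.

\subsection{Existence of Indifferences}

We first show that a player who is unsure between two adjacent columns has exact betting odds on them. The axioms force this through the existence of solutions in games of the matching pennies type.

\begin{lemma}\label{lem:block}
Fix a player $i$, an action $a$, and adjacent columns $c,d$. There is a continuous function $\theta_{cd}:(0,\infty)\to(0,\infty)$ with the following property. For every $y$ with support $\{c,d\}$ and every $b\neq a$, the behavior $a\otimes y$ solves both games $\pm E(b,\one_c-\theta\one_d)$, where $\theta=\theta_{cd}(y_c/y_d)$.
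\end{lemma}

\begin{proof}
\emph{Step 1: a $2\times2$ block.} Let $T,B$ be any two distinct actions of $i$. Write $L=c$ and $R=d$, let $j$ be the player at whom they differ, and put $Q=\{T,B\}\times\{L,R\}$.

For $g=(g_L,g_R)$, extended by zero, let $X(g)\subseteq\R^Q_+$ be the cone of solutions of $E(B,g)$ that are supported on $Q$. For $h=(h_T,h_B)$, define $Y(h)$ likewise from the game in which $j$ gets $h_T$ at $TR$ and $h_B$ at $BR$, and all other payoffs are zero. Thus $g$ is the advantage of $B$ over $T$, and $h$ is the advantage of $R$ over $L$. By (P), the cone $X(g)$ contains each cell of $Q$ at which the row is a best reply within the block, and similarly for $Y(h)$ and columns.

The intersection $X(g)\cap Y(h)$ always contains a distribution. To see this, add the two games and charge each player $\varepsilon$ for any action that does not occur in $Q$. These actions become strictly dominated, so all solutions are supported on $Q$. Now let $\varepsilon\to0$ and apply \eqref{eq:sep}.

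For $t\in[0,1]$ put $\ell_t=(1-t,-t)$, and define the closed sets
\[
X^\pm=\bigcup_{t}X(\pm\ell_t),\qquad Y^\pm=\bigcup_tY(\pm\ell_t).
\]
Since $\ell_t-\ell_{t'}=(t'-t)(1,1)$, property \ax{CD} gives
\begin{equation}\label{eq:unique}
\begin{aligned}
x\in X(\ell_t)\cap X(-\ell_{t'})\text{ and both rows are used}&\ \Longrightarrow\ t=t',\\
x\in Y(\ell_t)\cap Y(-\ell_{t'})\text{ and both columns are used}&\ \Longrightarrow\ t=t'.
\end{aligned}
\end{equation}

\emph{Step 2: every positive $x^*\in\R^Q$ lies in $X^+\cup Y^-$ and in $X^-\cup Y^+$.} For $\delta\in\Delta(Q)$ let $g=(\delta_{TL},-\delta_{BR})$ and $h=(-\delta_{TR},\delta_{BL})$. At a cell $q$ with $\delta_q=0$ both players best reply, so $q\in X(g)\cap Y(h)$. Apply Kakutani's theorem on $\Delta(Q)\times\Delta(Q)$ to the correspondence
\[
(\delta,x)\ \longmapsto\ \Delta\bigl(\arg\max_q\, x_q/x^*_q\bigr)\times\bigl(X(g)\cap Y(h)\cap\Delta(Q)\bigr).
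\]
At a fixed point, let $\lambda=\max_qx_q/x^*_q$. The vector $\lambda x^*-x$ is nonnegative and is supported on cells with $\delta_q=0$. By convexity, $x^*\in X(g)\cap Y(h)$. One of $g,h$ is nonzero, so $x^*\in X^+\cup Y^-$. The second claim follows in the same way from $g=(-\delta_{BL},\delta_{TR})$ and $h=(\delta_{TL},-\delta_{BR})$.

\emph{Step 3: $T\otimes y\in X(\ell_t)\cap X(-\ell_t)$ for some $t$.} For $\alpha,\beta\geq0$, let $x(\alpha,\beta)$ have top row $y$ and bottom row $(\alpha,\beta)$. It suffices to find nonzero points $(\alpha,\beta)$ arbitrarily close to the origin with $x(\alpha,\beta)\in X^+\cap X^-$, for then \eqref{eq:unique} and closedness give the claim. Suppose that some square $[0,\eta]^2$ contains no such point.

By (P), $x(\alpha,0)\in X(\ell_1)\subseteq X^+$ and $x(0,\beta)\in X(-\ell_0)\subseteq X^-$. Hence $x(0,\eta)\notin X^+$, and there is $\alpha_0\in(0,\eta)$ such that $x(\alpha,\eta)\notin X^+$ for $\alpha<\alpha_0$. Consider the relatively open set
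\[
D=\{(\alpha,\beta)\in(0,\alpha_0)\times[0,\eta]: x(\alpha,\beta)\notin X^+\cup X^-\}.
\]
It meets every segment $\{\alpha\}\times[0,\eta]$ with $0<\alpha<\alpha_0$. Otherwise $X^+$ and $X^-$ would split that segment into two disjoint nonempty closed sets.

At a point of $D$ we have $\beta>0$, so Step 2 gives $x(\alpha,\beta)\in Y^+\cap Y^-$. By \eqref{eq:unique} there is a unique $\tau=\tau(\alpha,\beta)$ with $x(\alpha,\beta)\in Y(\ell_\tau)\cap Y(-\ell_\tau)$. All four cells have positive mass, so \ax{CD} gives $0<\tau<1$.

Increasing $\alpha$ preserves membership in $Y(\ell_\tau)$, because this cone contains the cell $BL$. Increasing $\beta$ preserves membership in $Y(-\ell_\tau)$, which contains $BR$. By \eqref{eq:unique}, two points of $D$ that share either coordinate have the same $\tau$. So $\tau$ is a function of $\alpha$ alone. This function is locally constant because $D$ is relatively open, and hence it is constant on $(0,\alpha_0)$.

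Letting $\alpha\to0$, we obtain $x(0,\beta)\in Y(\ell_\tau)$ for some $\beta$. In this behavior $L$ occurs only with $T$, and against $T$ the action $R$ is better by $1-\tau>0$. This contradicts \ax{CD}.

\emph{Step 4: conclusion.} The properties of $X$ and $Y$ used in Steps 2 and 3 are preserved when the two rows are exchanged and $g$ is replaced by $-g$. So Step 3 also holds for $B\otimes y$. In both cases \ax{CD} excludes $t=0$ and $t=1$.

Taking $(T,B)=(a,b)$ for the top row, and $B=a$ for the bottom row, we find for \emph{every} $b\in A_i$, including $b=a$, a number $\theta^b\in(0,\infty)$ such that $a\otimes y$ solves $\pm E(b,\one_c-\theta^b\one_d)$. Add the games for $b\neq a$ and for $a$, with the same sign. In the sum, $u_b-u_a=\pm(\theta^a-\theta^b)\one_d$, so \ax{CD} gives $\theta^b=\theta^a$. This holds for all admissible choices of $\theta^a$ and $\theta^b$. The number is therefore unique and independent of $b$, and we call it $\theta_{cd}(y_c/y_d)$.

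Suppose that a sequence of ratios converges in $(0,\infty)$. By closedness and \ax{CD}, the corresponding values of $\theta_{cd}$ cannot accumulate at $0$ or at $\infty$. By closedness and uniqueness, they converge to the value at the limit.
\end{proof}

\subsection{Linearity of Beliefs}

With three or more columns, the odds on different pairs have to fit together. The power form that appears in the next proof is familiar from work on distorted beliefs \citep{cmr}.

\begin{lemma}\label{lem:linear}
If $|A_{-i}|\geq3$, there is a positive function $w_i$ on $A$ such that $x$ solves $u^i$ whenever $w_ix$ is obedient for $i$ in $u$.
\end{lemma}

\begin{proof}
Fix $a\neq b$. For positive $y$, consider the convex cone
\[
C(y)=\{g:a\otimes y\in S(E(b,g))\}.
\]
By Lemma \ref{lem:block}, (P) and convexity, it contains $\pm(\one_c-\theta_{cd}(y_c/y_d)\one_d)$ for all adjacent $c,d$. The vectors that come from a spanning tree are linearly independent, and $\one\notin C(y)$ by \ax{CD}. So $C(y)\cap-C(y)$ is a hyperplane $\mu(y)^\perp$. Its normal can be chosen positive, and it satisfies
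\begin{equation}\label{eq:mu}
\mu_c(y)/\mu_d(y)=\theta_{cd}(y_c/y_d)\qquad\text{for adjacent }c,d.
\end{equation}

Any two distinct edges $c_0c_1$ and $c_1c_2$ of the adjacency graph are consecutive on a cycle of length three or four. Along this cycle put
\[
f_l(t)=\log\theta_{c_lc_{l+1}}(e^t)-\log\theta_{c_lc_{l+1}}(1).
\]
By \eqref{eq:mu}, $\sum_lf_l(t_l)=0$ whenever $\sum_lt_l=0$. In particular, $f_0(t)+f_1(t')+f_2(-t-t')=0$ for all $t,t'$. Setting each variable to zero in turn shows that $f_0=f_1$ and that $f_0$ is additive. By continuity, $f_0(t)=\gamma t$. The graph is connected and has at least three vertices, and reversing an edge does not change its exponent. So one exponent $\gamma$ serves for all edges. Defining $w_i(a,c)=\mu_c(\one)$, we obtain
\[
\mu_c(y)\ \propto\ w_i(a,c)\,y_c^{\gamma}.
\]

If $\gamma=0$, then $\theta_{cd}$ is a constant $\theta$. By closedness the pure profile $(a,c)$ solves $E(b,\one_c-\theta\one_d)$, contrary to \ax{CD}. So $\gamma\neq0$.

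For every $g$, the set of positive $y$ with $g\cdot\mu(y)=0$ is convex, since it is defined by $a\otimes y$ solving $\pm E(b,g)$. Hence for three distinct columns, the set of positive $y$ with $y_1^\gamma+y_2^\gamma=2y_3^\gamma$ is convex. It contains points with coordinates $(1,3,M)$ and $(3,1,M)$, where $M=((1+3^\gamma)/2)^{1/\gamma}$. Their midpoint forces $M=2$. Power means are strictly increasing in the exponent, so $\gamma=1$.

Doing this for each $a$ defines $w_i$. The solution $u\mapsto\{w_ix:x\in S(u)\}$ is regular and satisfies \ax{SE} and (P). By \eqref{eq:mu} and Lemma \ref{lem:block} it satisfies (I) for player $i$. Lemma \ref{lem:gen} completes the proof.
\end{proof}

\subsection{Exclusion of Disobedient Behaviors}

If actions could be duplicated, an unused copy of a profitable deviation could be turned into a dominating action. With fixed action sets the deviation may itself be in use. We handle this by first moving the belief that accompanies it.

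\begin{lemma}\label{lem:max}
Let $w_i$ be as in Lemma \ref{lem:linear}. If $x$ solves $u^i$, then $w_ix$ is obedient for $i$ in $u$.
\end{lemma}

\begin{proof}
Reweighting all solutions by $w_i$ preserves the axioms, so assume that $w_i\equiv1$. All games in this proof pay zero to the players other than $i$. By Lemma \ref{lem:linear}, the relation $x\in S(u)$ is preserved if we add to $x$ a behavior that is obedient in $u$, or add to $u$ a game in which $x$ is obedient.

For a used action $e$, let $y_e$ be the row $x_e$ normalized to a distribution. We use the quadratic scoring rule $\sigma(p)=2p-\|p\|^2\one$, with the Euclidean norm. For a distribution $y$ it satisfies $\sigma(p)\cdot y=\|y\|^2-\|y-p\|^2$.

\emph{Step 1.} Suppose that $x\in S(u)$, that $a$ is used, and that $g=u_b-u_a$ satisfies $\delta:=g\cdot y_a>0$. We show that $b$ is used and that the following condition fails:
\begin{equation}\label{eq:near}
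g\cdot y_b\leq\delta,\quad\text{and}\quad\|y_b-y_a\|\leq\|y_b-y_e\|\ \text{ for all used }e\neq b.
\end{equation}
Suppose instead that $b$ is unused or that \eqref{eq:near} holds. Put $v_e=M\sigma(y_e)$ for used $e\neq b$, put $v_e=M\sigma(y_a)$ for unused $e\neq b$, and put
\[
v_b=M\sigma(y_a)+\delta\one-g.
\]
For large $M$, $x$ is obedient in $v$. At a used $e\neq b$, only the deviation to $b$ needs checking. It ties if $y_e=y_a$, and otherwise it loses for large $M$. If $b$ is used, obedience at $b$ follows from \eqref{eq:near}. So $x$ solves $u+v$. In this game $b$ beats $a$ by $\delta$ in every column, which contradicts \ax{CD}.

\emph{Step 2.} Suppose now that $x\in S(u)$ and that a used action $a$ is not a best reply to $y_a$. We arrange that the best reply to $y_a$ is unique. Let $H$ be the set of best replies. By Step 1, every $e\in H$ is used and has $y_e\neq y_a$. Choose $b\in H$ with $y_b$ nearest to $y_a$, and choose $f$ with $f\cdot y_b=0<f\cdot y_a$.

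Put $v_e=\sigma(y_e)$ for used $e$ and $v_e=\sigma(y_a)$ for unused $e$, and then add a small positive multiple of $f$ to $v_b$. The behavior $x$ is obedient in $v$: payoffs against $y_b$ are unaffected by $f$, and $b$ was strictly suboptimal against every $y_e\neq y_b$. Moreover, $v_b\cdot y_a>v_e\cdot y_a$ for all $e\in H\setminus\{b\}$. After adding a small positive multiple of $v$ to $u$, we may assume that $b$ is the only best reply to $y_a$.

\emph{Step 3.} Let $g=u_b-u_a$ and $\delta=g\cdot y_a>0$. By \ax{CD}, $g_c\leq0$ for some column $c$. Put $y'=(1-\eta)y_a+\eta\one_c$ with $\eta>0$ small. Then $b$ is a best reply to $y'$, we have $g\cdot y'<\delta$, and $y'$ is strictly closer to $y_a$ than to any $y_e\neq y_a$. The behavior $x+N\,b\otimes y'$ solves $u$ for every $N>0$. Its normalized row $b$ tends to $y'$ as $N\to\infty$, and its other rows do not change. For large $N$ it satisfies \eqref{eq:near}, contrary to Step 1.
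\end{proof}

\begin{proof}[Proof of Proposition \ref{pro:ord}]
Let $S$ satisfy the axioms. By \eqref{eq:sep} and Lemmas \ref{lem:linear} and \ref{lem:max}, $S=CE_w$ for some positive weights $w$. It remains to show that $w$ is compatible.

Take any two players $i,j$ and any block $Q$ as in Step 1 of the proof of Lemma \ref{lem:block}. For positive $z$ put $\chi(z)=z_{TL}z_{BR}/(z_{TR}z_{BL})$. Choose a distribution $x\in X(g)\cap Y(h)$, where $g=(1,-1)$ and $h=(-1,1)$. With $p=w_ix$ and $q=w_jx$, obedience gives
\[
p_{TL}\leq p_{TR},\qquad q_{TR}\leq q_{BR},\qquad p_{BR}\leq p_{BL},\qquad q_{BL}\leq q_{TL}.
\]
So all four cells have positive mass, and $\chi(p)\leq1\leq\chi(q)$. Dividing by $\chi(x)$ gives $\chi(w_i)\leq\chi(w_j)$. The pair $(-g,-h)$ gives the reverse inequality. Thus $\log w_i$ and $\log w_j$ have the same second difference on every $2\times2$ block in which only $i$ and $j$ move. By Monderer and Shapley \citep[Corollary 2.9]{ms}, this condition, for all pairs $i,j$, is equivalent to $(\log w_i)_i$ being an exact potential game.

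Conversely, let $w_i=Wv_i$, where $v_i$ depends only on the opponents of $i$. The solution $CE_w$ is defined by inequalities that are bilinear in $x$ and in the payoff differences of one player. It therefore satisfies closedness, convexity, consistency, \ax{SE} and \ax{SI}. Comparing a used action $a$ with a maxmin action shows that an average of $u_a$ over the support of $x_a$, with positive weights, is at least $pir_i(u)$. This gives \ax{OIR}. Finally, let $z$ be a Nash equilibrium of the game $(v_iu_i)_i$ and put $x=z/W$. Then $w_ix=v_iz$ is obedient for $i$ in $u$, for every $i$. So the normalization of $x$ belongs to $CE_w(u)$, and existence holds.
\end{proof}

\end{document}
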